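# A Single Rescaling Argument for Abstract Convexity and Nonconvex Optimization Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give one short proof of the three abstract convexity results of Nedić, Ozdaglar, and Rubinov, under their original assumptions. These results concern a nonincreasing function that is finite and lower semicontinuous at 0 and whose epigraph does not recede vertically downward. They cover nonnegative, bounded-below, and unbounded augmenting functions, each subject to growth conditions, and the last class requires a further recession condition on the epigraph. We treat the three classes together by rescaling one sequence, with no auxiliary lemma. The corresponding zero duality gap theorem follows directly, without conjugate functions, for any parametrization whose perturbation function equals the primal optimal value at 0.

**Key words:** Abstract convexity, augmenting functions, recession directions, rescaling, zero duality gap.

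## 1 Introduction

The value of a Lagrangian dual problem is the greatest height at the origin of an affine function lying below the perturbation function. When the perturbation function is nonconvex, this height may fall short of the primal value. *Augmented dual problems* address this by allowing curved minorants, whose shape is set by an augmenting function (see, for example, Rockafellar and Wets [11], Huang and Yang [5], Rubinov, Huang, and Yang [13]). Approximation from below by a prescribed family of functions is the subject of abstract convexity (see Rubinov [12], Burachik and Rubinov [2]).

Nedić and Ozdaglar [6], [7] studied such minorants for convex augmenting functions, with recession conditions in place of compactness. Nedić, Ozdaglar, and Rubinov [8] then treated three classes of possibly nonconvex augmenting functions $\sigma$, allowing the perturbation function to be unbounded below. Their minorants have the form $c-\sigma_r$, where

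$$\sigma_r(x)=r\sigma(x)\qquad\text{or}\qquad \sigma_r(x)=\frac1r\,\sigma(rx).$$

They first translate a recession condition into a growth rate (Lemma 1 of [8]). They then give a separate proof for each class, with a bounded and an unbounded case in each (Propositions 1–3). Zero duality gap (Proposition 5) follows through biconjugates and the Fenchel-Moreau Theorem.

Later work has developed other general frameworks. Wang, Yang, and Yang [14] characterize zero duality gap under a generalized peak at zero condition. Dolgopolik [3] gives an axiomatic theory, in which the dual value is analyzed at multipliers where the augmented Lagrangian is bounded below for some penalty parameter. In the setting of [8], that boundedness is part of what must be proved. García-Castaño and Melguizo-Padial [4] and Peng, Kasimbeyli, Flores-Bazán, and Yao [9] study the case where $\sigma$ is a norm. Apart from [8], we know of no proof covering the three classes under the assumptions of [8].

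In this paper, we prove the three results by a single argument. We take a sequence that violates the conclusion and divide by *one plus the absolute function value*, adding the norm of the point for the third class. At this scale the penalty terms are automatically bounded above, so the assumptions on $\sigma$ apply at once. The signs of two limiting scalars then identify the assumption on the function that is violated. No growth estimate for the function is needed.

The results belong to [8], and so do several ingredients: the violating sequence, the comparison of $x$ with its positive part, and division by a function value or by a norm (in the proofs of Lemma 1 and Proposition 3 there). Treating finite limits and directions together is a standard device of asymptotic analysis (see [11], Chapter 3, and Auslender and Teboulle [1]). Our contribution is the choice of a scale, made once at the start, that replaces the lemma and the three separate proofs. The argument uses only the Bolzano-Weierstrass Theorem.

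Section 2 fixes the terminology. Section 3 states the assumptions and proves abstract convexity. Section 4 derives the duality theorem, and Section 5 concludes.

## 2 Notation and Basic Notions

Inequalities between vectors are componentwise. We write $x'y$ for the inner product, $\|x\|$ for the Euclidean norm, and $x^+$ for the vector with components $\max\{0,x_i\}$. A function $f:\mathbb R^n\to(-\infty,\infty]$ is *nonincreasing* when $f(y)\le f(x)$ for all $x\le y$. Its epigraph is $\mathrm{epi}(f)=\{(x,w)\in\mathbb R^n\times\mathbb R\mid f(x)\le w\}$.

**Definition 1** (*Recession Cone*) For a nonempty set $C$, the cone $C^\infty$ consists of all limits of sequences $\{\alpha_kz_k\}$ with $z_k\in C$, $\alpha_k\ge0$, and $\alpha_k\to0$.

**Definition 2** (*Abstract Convexity*) Given a family $H$ of extended real-valued functions, $f$ is *abstract convex with respect to $H$ at 0* when
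$$f(0)=\sup\{h(0)\mid h\in H,\ h\le f\}.$$

**Definition 3** (*Augmenting Function*) An *augmenting function* is any $\sigma:\mathbb R^n\to(-\infty,\infty]$, other than the zero function, with $\sigma(0)=0$. With the convention $0\cdot\infty=0$, it generates the families
$$H_\sigma=\{c-r\sigma(\cdot)\mid r\ge0,\ c\in\mathbb R\},\qquad 
\bar H_\sigma=\Big\{c-\frac1r\,\sigma(r\,\cdot)\ \Big|\ r>0,\ c\in\mathbb R\Big\}.$$

## 3 Main Result

The five assumptions below are those of [8], with the same numbering. The first is imposed throughout.

**Assumption 1** For the function $f:\mathbb R^n\to(-\infty,\infty]$:

(a) $f(0)$ is finite and $f$ is nonincreasing.

(b) $\liminf_k f(x_k)\ge f(0)$ whenever $x_k\to0$.

(c) $(0,-1)\notin(\mathrm{epi}(f))^\infty$.

### 3.1 Nonnegative, Bounded-Below, and Unbounded Augmenting Functions

In Assumptions 2–4, $\{x_k\}$ is an arbitrary sequence in $\mathbb R^n$, and $\{\lambda_k\}$ is an arbitrary sequence of positive scalars with $\lambda_k\to\infty$.

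**Assumption 2** (*Nonnegative Class*)

(a) $\sigma\ge0$.

(b) If $\sigma(x_k)\to0$, then $x_k^+\to0$.

(c) If $\sigma(\lambda_kx_k)/\lambda_k\to0$, then $x_k^+\to0$.

**Assumption 3** (*Bounded-Below Class*)

(a) $\sigma\ge\sigma_0$ for some scalar $\sigma_0$.

(b) If $\limsup_k\sigma(\lambda_kx_k)/\lambda_k<\infty$, then $x_k^+\to0$.

**Assumption 4** (*Unbounded Class*) Whenever $x_k\to\bar x$:

(a) If $\limsup_k\sigma(\lambda_kx_k)/\lambda_k<\infty$, then $\bar x\le0$.

(b) If $\bar x\le0$, then $\liminf_k\sigma(\lambda_kx_k)/\lambda_k\ge0$.

Examples of the three classes are, respectively, $\|x^+\|^2$, $\sum_i(e^{x_i}-1)$, and the modified barrier $-\sum_i\log(1-x_i)$ of Polyak [10], set to $\infty$ when some $x_i\ge1$. The third class is paired with one more condition on $f$.

**Assumption 5** If $\bar x\le0$ and $\bar x\ne0$, then $(\bar x,0)\notin(\mathrm{epi}(f))^\infty$.

### 3.2 Abstract Convexity for the Three Classes

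The next proposition contains Propositions 1–3 of [8], including their estimates for all large $r$.

**Proposition 1** Suppose that $f$ satisfies Assumption 1 and that $\sigma$ is an augmenting function. Consider any one of the following settings, where $r>0$:

(A) Assumption 2 holds, and $\sigma_r(x)=r\sigma(x)$.

(B) Assumption 3 holds, and $\sigma_r(x)=\sigma(rx)/r$.

(C) Assumptions 4 and 5 hold, and $\sigma_r(x)=\sigma(rx)/r$.

Then, for every scalar $c<f(0)$, there is $\bar r>0$ such that
$$f(x)+\sigma_r(x)\ge c\qquad\text{for all }x\in\mathbb R^n\text{ and }r\ge\bar r.\tag{1}$$
Consequently, $f$ is abstract convex at 0, with respect to $H_\sigma$ in (A) and with respect to $\bar H_\sigma$ in (B) and (C).

**Proof.** Relation (1) says that $c-\sigma_r$ lies below $f$. This function equals $c$ at 0, so (1) implies the last assertion.

Suppose that (1) fails for some $c<f(0)$. Then there are $r_k\to\infty$ and $x_k\in\mathbb R^n$ with
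$$f(x_k)+\sigma_{r_k}(x_k)<c.\tag{2}$$
Both terms are finite, since neither can be $-\infty$. Define
$$t_k=\begin{cases}1+|f(x_k)|&\text{in (A) and (B)},\\ 1+|f(x_k)|+\|x_k\|&\text{in (C)},\end{cases}
\qquad v_k=\frac{x_k}{t_k},\qquad s_k=\frac{\sigma_{r_k}(x_k)}{t_k}.$$
After passing to a subsequence, we have $1/t_k\to\tau\ge0$ and $f(x_k)/t_k\to w$, and in (C) also $v_k\to v$. Dividing (2) by $t_k$ gives
$$\limsup_k s_k\le c\tau-w<\infty.\tag{3}$$

The assumptions on $\sigma$ now yield
$$v_k^+\to0\qquad\text{and}\qquad\liminf_k s_k\ge0,\tag{4}$$
as follows.

- In (A), we have $s_k\ge0$, so (3) gives $\sigma(t_kv_k)/t_k=s_k/r_k\to0$. If $\tau=0$, Assumption 2(c) with $\lambda_k=t_k$ gives $v_k^+\to0$. If $\tau>0$, then $\{t_k\}$ is bounded, so $\sigma(x_k)\to0$, and Assumption 2(b) gives $\|v_k^+\|\le\|x_k^+\|\to0$.
- In (B), we have $s_k=\sigma(\lambda_kv_k)/\lambda_k$ with $\lambda_k=r_kt_k\to\infty$. Assumption 3(b) and (3) give $v_k^+\to0$, and Assumption 3(a) gives $s_k\ge\sigma_0/\lambda_k\to0$.
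- In (C), $s_k$ has the same form. Assumption 4(a) and (3) give $v\le0$, so $v_k^+\to0$. Assumption 4(b) gives $\liminf_k s_k\ge0$.

By (3) and (4), we have $w\le c\tau$. Also, $f(x_k^+)\le f(x_k)$ because $f$ is nonincreasing. Each possible value of $(\tau,w)$ now leads to a contradiction.

*Case 1: $\tau>0$.* Then $x_k^+=t_kv_k^+\to0$, while $\liminf_k f(x_k^+)\le\lim_k f(x_k)=w/\tau\le c<f(0)$. This violates Assumption 1(b).

*Case 2: $\tau=0$ and $w<0$.* The points $(x_k^+,f(x_k))$ lie in $\mathrm{epi}(f)$, and after division by $|w|t_k\to\infty$ they converge to $(0,-1)$. This violates Assumption 1(c).

*Case 3: $\tau=w=0$.* The definition of $t_k$ gives $\tau+|w|=1$ in (A) and (B), and $\tau+|w|+\|v\|=1$ in (C). Hence we are in (C), with $\|v\|=1$ and $v\le0$. Since $(x_k,f(x_k))/t_k\to(v,0)$, this violates Assumption 5. **Q.E.D.**

Taking $c=f(0)-\epsilon/2$ gives the form stated in [8], namely $f+\sigma_r\ge c>f(0)-\epsilon$ for all $r\ge\bar r$. Since $\sigma_r(0)=0$, relation (1) can also be written as
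$$\lim_{r\to\infty}\ \inf_{x\in\mathbb R^n}\{f(x)+\sigma_r(x)\}=f(0).\tag{5}$$

Each of the three cases reflects an assumption that cannot be dropped. In the following examples on $\mathbb R$, we have $f(0)=0$, and only the named assumption of the setting fails.

1. *Assumption 1(b), setting (A).* Let $\sigma(x)=(x^+)^2$, and let $f$ be 0 for $x\le0$ and $-1$ for $x>0$. The infimum in (5) is $-1$ for every $r$.
2. *Assumption 1(c), setting (A).* With the same $\sigma$ and $f(x)=-(x^+)^3$, the infimum is $-\infty$ for every $r$.
3. *Assumption 5, setting (C).* With the modified barrier and $f\equiv0$, the infimum is $-\infty$ for every $r$.

## 4 Application to Duality for Constrained Problems

Let $X\subset\mathbb R^n$ be nonempty, and let $f_0,\dots,f_m:\mathbb R^n\to(-\infty,\infty]$. We write $f^*$ for the value of the *primal problem*
$$\begin{array}{ll}\min&f_0(x)\\ \text{s.t.}&x\in X,\quad f_i(x)\le0,\ \ i=1,\dots,m.\end{array}$$
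A *dualizing parametrization* $\bar f:\mathbb R^n\times\mathbb R^m\to(-\infty,\infty]$ defines the *perturbation function*
$$p(u)=\inf_{x\in X}\bar f(x,u).$$

The parametrization is understood to represent the primal problem, in the sense that $p(0)=f^*$. This identity is also used in [8], in the proof of Proposition 4. We state it explicitly because it does not follow merely from $\bar f(\cdot,0)=f_0$ at feasible points. It holds for the usual choice, in which $\bar f(x,u)$ equals $f_0(x)$ when $f_i(x)\le u_i$ for all $i=1,\dots,m$, and equals $\infty$ otherwise.

Given an augmenting function $\sigma$ on $\mathbb R^m$, the two coupling functions of [8] are $-\sigma_r(u)-\mu'u$, for the two forms of $\sigma_r$. They lead to the *augmented Lagrangian* and the *augmented dual function*
$$l(x,r,\mu)=\inf_{u\in\mathbb R^m}\{\bar f(x,u)+\sigma_r(u)+\mu'u\},\qquad q(r,\mu)=\inf_{x\in X}l(x,r,\mu).$$
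The dual value $q^*$ is the supremum of $q(r,\mu)$ over $\mu\in\mathbb R^m$ and $r>0$, with $r=0$ also allowed when $\sigma_r=r\sigma$. We now obtain Proposition 5 of [8].

**Proposition 2** (*Zero Duality Gap*) Suppose that $p$ satisfies Assumption 1, and that one of the settings (A), (B), (C) holds with $p$ in place of $f$. Then
$$q^*=\lim_{r\to\infty}q(r,0)=p(0).$$
In particular, $q^*=f^*$ whenever the parametrization represents the primal problem.

**Proof.** Since $p$ never equals $-\infty$, exchanging the two infima gives
$$q(r,\mu)=\inf_{u\in\mathbb R^m}\{p(u)+\sigma_r(u)+\mu'u\}.$$
The choice $u=0$ shows that $q(r,\mu)\le p(0)$ for all $(r,\mu)$. Relation (5), applied to $p$, shows that $q(r,0)\to p(0)$. **Q.E.D.**

## 5 Conclusions

We have proved the abstract convexity and zero duality gap results of [8], under the assumptions used there, by rescaling a single sequence. The three classes of augmenting functions enter only through the choice of scale and the check of relation (4). The rest of the argument is common to all three, and it ends in a direct conflict with lower semicontinuity or with one of the two recession conditions.
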